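\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\minpoly}{\operatorname{minpoly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotically optimal success probabilities for blackbox\\ computation of low degree minimal polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blackbox algorithm learns about an $n\times n$ matrix over $\F_q$ only from matrix-vector products. If the minimal polynomial has degree at most $D$, then $bD$ products pay for a Wiedemann projection of block size $b$, whose worst case probability of success is known to tend to $(1-q^{1-b})^2$ as $D$ grows. Here we ask how much better an arbitrary adaptive algorithm can do with that many products. Fix $q$ and $b$, and let $D\to\infty$ with $n\ge 8bD$. With products on one side only, the best worst case probability tends to $1-q^{1-b}$. With products on both sides it tends to $(1-q^{1-b})/(1-q^{1-2b})$, except that for $q=b=2$ this value is proved only as an upper bound. For all $4\le D\le n$ and $0<\epsilon\le 1/8$, the number of products needed for failure probability $\epsilon$ is $\Theta(\min(n,D\lceil\log_q(1/\epsilon)\rceil))$.
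\end{abstract}

\section{Introduction}

Wiedemann's algorithm \citep{W86} recovers the minimal polynomial of a matrix $A\in\F_q^{n\times n}$ from a randomly projected sequence of its powers. The block version \citep{C94} uses the sequence $(UA^tV)_{t\ge0}$, where $U$ has $b$ random rows and $V$ has $b$ random columns. The projection may lose a factor of the minimal polynomial, and \citet{HJS16} found the exact probability that it does not. Their worst case formula (theorem 20 there) is a truncated Euler product, with limit $(1-q^{1-b})^2$. That bound is sharp for the algorithm they study. In this paper we determine how far it can be improved by changing the algorithm, when the degree of the minimal polynomial is a small enough fraction of $n$.

Suppose we are told that $\deg\minpoly(A)\le D$ and are allowed $T$ products, each of the form $w\mapsto Aw$ or $z\mapsto zA$. The vectors may be chosen adaptively and at random, and all other computation is free. Let $S_q(n,D,T)$ be the largest probability of returning $\minpoly(A)$ that an algorithm can guarantee for every such $A$. Let $R_q(n,D,T)\le S_q(n,D,T)$ be the same quantity for {\em one-sided} algorithms, which use only right products $Aw$. The vectors $V,AV,\ldots,A^DV$ determine the whole projected sequence, so block size $b$ corresponds to $T=bD$.

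Our main result is that, for fixed $q$ and $b$, as $D\to\infty$ with $n\ge 8bD$,
\[
R_q(n,D,bD)\to 1-q^{1-b}
\qquad\mbox{and}\qquad
S_q(n,D,bD)\to\frac{1-q^{1-b}}{1-q^{1-2b}},
\]
the second provided $(q,b)\ne(2,2)$. The limits are the same for any $T\ge bD$ with $(b+1)D-T\to\infty$ and $n\ge8T$, so part of a Krylov sequence is of no use in the worst case. Some condition on $n$ is necessary, since $n$ products reveal the matrix. The first limit is attained by the familiar method that omits the projection $U$. Thus one-sided algorithms can remove the square from the known bound and can do nothing more. The second limit is attained by a new algorithm, which compares left and right sequences and sometimes guesses a factor it has not seen. The same argument gives the order of the number of products needed for failure probability $\epsilon\le1/8$, for all $4\le D\le n$.

The hard matrices consist of a small part, which carries the uncertain factors, and a large part with a known minimal polynomial of degree $d$ close to $D$, which masks the small one. Whatever an algorithm does, its products can be arranged into left and right Krylov chains. A left and a right chain see past the mask only when their lengths add up to at least $d$. The main observation is that some set of at most $T/d$ chains meets every such pair. If those few chains miss a factor, so does the algorithm.

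Reduction of adaptive algorithms to Krylov sequences is an established technique over the real numbers \citep{CDLLN24,BN23,DEM26}, where it rests on invariance under rotations. We need a version for finite fields and nonsymmetric matrices that loses nothing in the count of products and holds for $n$ linear in $T$. To get it we compare the probability of each transcript with that in an ideal experiment, a method borrowed from cryptography \citep{P08}.

Section \ref{sec:defs} sets up the notation. Section \ref{sec:given} computes what an algorithm sees on a random matrix from a given similarity class. Section \ref{sec:bounds} derives the lower bound on failure, theorem \ref{thm:lower}, and the matching algorithms, which together give the main result, theorem \ref{thm:main}. Numerical values and a comparison with earlier work are in section \ref{sec:compare}, and section \ref{sec:conclusion} lists the cases left open.

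\section{Definitions and Patterns}\label{sec:defs}

Write $\F=\F_q$. Divisors and irreducibles in $\F[x]$ are taken monic, and $|g|=q^{\deg g}$. For $b\ge2$, summing over monic $g$ and multiplying over irreducible $p$, we have the standard identities
\begin{equation}\label{eq:zeta}
\zeta(b):=\sum_g|g|^{-b}=\prod_p\frac1{1-|p|^{-b}}=\frac1{1-q^{1-b}},
\qquad
\sum_{g\ \mathrm{squarefree}}|g|^{-b}=\prod_p(1+|p|^{-b})=\frac{\zeta(b)}{\zeta(2b)}.
\end{equation}
For $b=1$ both sums diverge, since at least half of the monic polynomials of each degree are squarefree. For monic $H$ and $b\ge0$ put $\zeta_H(b)=\sum_{g\mid H}|g|^{-b}$.

A {\em module} $N$ is a finite dimensional $\F$-space with a linear operator, written as multiplication by $x$. Its dual $N^*$ is a module by the rule $\ip{xu}{v}=\ip{u}{xv}$. If $\dim N=n$, a {\em random matrix of type $N$} is $A=\theta^{-1}x\theta$, where $\theta:\F^n\to N$ is a uniformly random linear bijection.

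\begin{defn}
A {\em shape} is a pair of possibly empty lists of positive integers $(a_1,\ldots,a_k)$ and $(c_1,\ldots,c_l)$, called the right and left {\em lengths}. Its {\em cost} is $\sum a_i+\sum c_j$. For a given shape, the {\em pattern} of $v_1,\ldots,v_k\in N$ and $u_1,\ldots,u_l\in N^*$ consists of
\begin{enumerate}
\item the right relations: all $(r_i)\in\F[x]^k$ with $\deg r_i\le a_i$ and $\sum r_iv_i=0$;
\item the left relations: all $(r_j)\in\F[x]^l$ with $\deg r_j\le c_j$ and $\sum r_ju_j=0$;
\item the scalars $\ip{u_j}{x^tv_i}$, for all $i,j$ and $0\le t\le a_i+c_j$.
\end{enumerate}
A pattern is understood to include its shape. Let $P_N(\pi)$ be the probability that independent uniformly random $v_i$ and $u_j$ have pattern $\pi$.
\end{defn}

The random pattern of a direct sum is formed from independent random patterns of the summands, by intersecting the spaces of relations and adding the scalars. The next definition describes the outcome when one summand is an idealized, very large module with minimal polynomial $f$.

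\begin{defn}\label{def:ideal}
Fix a monic $f=\sum_h f_hx^h$ of degree $d\ge1$, a module $E$ and a shape. Choose independently and uniformly $\xi_i\in E$, $\eta_j\in E^*$ and, for each pair $i,j$, one of the $q^d$ scalar sequences $(\sigma_{ij,t})_{t\ge0}$ annihilated by $f$. The {\em ideal pattern} has as its relations those relations of the $\xi_i$, and of the $\eta_j$, in which every coefficient is divisible by $f$. Its scalars are $\sigma_{ij,t}+\ip{\eta_j}{x^t\xi_i}$. Let $\bar P_E(\pi)$ be the probability that the ideal pattern is $\pi$.
\end{defn}

\section{Probability Computation, Random Matrix of Given Type}\label{sec:given}

Throughout this section we fix a deterministic algorithm that makes at most $T$ products, and we assume $n>2T$. In subsection \ref{sec:chains} the probability of a run of the algorithm is reduced to the probability of a pattern. In \ref{sec:mask} this is bounded below by the probability of an ideal pattern, and in \ref{sec:hidden} ideal patterns for different $E$ are compared.

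\subsection{Reduction to Krylov Chains}\label{sec:chains}

We may assume that the right queries are linearly independent, and likewise the left queries, since a dependent query has a known answer. A {\em transcript} is a list of the algorithm's queries with answers to them. It is {\em complete} if the algorithm then stops. Let $X$ be the span of the right queries and $W$ the span of the right queries and answers. Let $Y$ and $Z$ be the corresponding spaces of row vectors on the left. A transcript defines linear maps $w\mapsto Aw$ on $X$ and $z\mapsto zA$ on $Y$. We consider only transcripts for which $(zA)w=z(Aw)$ for all $z\in Y$ and $w\in X$. A query is {\em fresh} if it lies outside the current $W$, or on the left outside the current $Z$.

The first lemma is a form of the classical chain decomposition of Kronecker and of \citet{B70}.

\begin{lem}\label{lem:chains}
Suppose a transcript has $k$ fresh right queries. Then there are vectors $w_1,\ldots,w_k$ and positive integers $a_i$ such that the $A^tw_i$ with $0\le t<a_i$ form a basis of $X$. Consequently $\sum a_i$ is the number of right queries, and the $A^tw_i$ with $0\le t\le a_i$ span $W$. The same holds on the left, with vectors $z_1,\ldots,z_l$ and lengths $c_j$.
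\end{lem}
\begin{proof}
Use induction on the number of queries. A fresh query starts a new chain of length 1. Any other query $w$ lies in $W\setminus X$, so $w\equiv\sum\gamma_iA^{a_i}w_i \pmod X$ with scalars $\gamma_i$ not all zero. Among the indices with $\gamma_i\ne0$, let $h$ have the least length. Replace $w_h$ by
\[
w_h'=\sum_{\gamma_i\ne0}\gamma_iA^{a_i-a_h}w_i .
\]
For $t<a_h$, the vector $A^tw_h'$ is $\gamma_hA^tw_h$ plus a combination of basis vectors from other chains, so we still have a basis of $X$. Now $A^{a_h}w_h'\equiv w\pmod X$, and increasing $a_h$ by one gives a basis of $X+\F w$.
\end{proof}

Fix such chains for each transcript $\tau$. They define a pattern $\pi_\tau$ of cost at most $T$. Its relations are those among the $A^tw_i$ and among the $z_jA^t$. Its scalars are the products $(z_jA^{t'})(A^{t''}w_i)$ with $t'\le c_j$ and $t''\le a_i$, which depend only on $i$, $j$ and $t'+t''$. For a one-sided algorithm, $l=0$.

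\begin{lem}\label{lem:trans}
Let $W$ be a subspace of a finite dimensional space and $Z$ a subspace of its dual. Let $w,w'\notin W$ satisfy $zw=zw'$ for all $z\in Z$. Then some invertible linear map that fixes $W$ and $Z$ pointwise takes $w$ to $w'$.
\end{lem}
\begin{proof}
As $w$ and $w'$ are nonzero modulo $W$, there is a functional $y$ vanishing on $W$ with $yw=1$ and $yw'\ne0$. The map $I+(w'-w)y$ has determinant $yw'$ and has the required properties.
\end{proof}

\begin{thm}\label{thm:transcript}
For each complete transcript $\tau$ there are positive numbers $\omega_\nu(\tau)$, defined for $\nu>2T$ and nonincreasing in $\nu$, such that the following hold for every module $N$ of dimension $\nu>2T$.
\begin{enumerate}
\item $\sum_\tau\omega_\nu(\tau)P_N(\pi_\tau)=1$.
\item If $\nu=n$, the probability of $\tau$ on a random matrix of type $N$ is $\mu_N(\tau)=\omega_n(\tau)P_N(\pi_\tau)$.
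\end{enumerate}
\end{thm}
\begin{proof}
An {\em embedding} of a transcript in $N$ is a pair of injective linear maps $\phi:W\to N$ and $\psi:Z\to N^*$ such that $\phi(Aw)=x\phi(w)$ on $X$, $\psi(zA)=x\psi(z)$ on $Y$, and $\ip{\psi(z)}{\phi(w)}=zw$ on $Z\times W$. By lemma \ref{lem:chains}, setting $v_i=\phi(w_i)$ and $u_j=\psi(z_j)$ gives a bijection between embeddings of $\tau$ and tuples with pattern $\pi_\tau$. Indeed, equality of the relations says exactly that $A^tw_i\mapsto x^tv_i$ and $z_jA^t\mapsto x^tu_j$ are well defined and injective, and equality of the scalars says that the pairing is preserved. So $\tau$ has $q^{\nu(k+l)}P_N(\pi_\tau)$ embeddings.

We describe a random process that answers the algorithm's queries while building an embedding. A right query $w$ is handled in two steps, and a left query symmetrically.
\begin{enumerate}
\item[(a)] If $w$ is fresh, choose $\phi(w)$ uniformly among the $v\in N\setminus\phi(W)$ with $\ip{\psi(z)}{v}=zw$ for all $z\in Z$, and adjoin $w$ to $W$.
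\item[(b)] Let $v=x\phi(w)$. If $v\in\phi(W)$, answer $\phi^{-1}(v)$. Otherwise choose the answer $w'$ uniformly among the vectors of $\F^n\setminus W$ with $zw'=\ip{\psi(z)}{v}$ for all $z\in Z$, adjoin it to $W$, and set $\phi(w')=v$.
\end{enumerate}
The sets chosen from are nonempty, because $\dim W+\dim Z\le2T<\min(n,\nu)$.

When $\nu=n$, this process has the distribution of a true run on $\theta^{-1}x\theta$, with $\phi=\theta|_W$ and $\psi(z)=z\theta^{-1}$. To see this, note that before any step of a true run, $\theta$ is conditionally uniform among the bijections that agree with the current $\phi$ and $\psi$. This distribution is invariant under the invertible linear maps of $N$ fixing $\phi(W)$ and $\psi(Z)$ pointwise, and under those of $\F^n$ fixing $W$ and $Z$ pointwise. By lemma \ref{lem:trans}, $\theta(w)$ in step (a) and $\theta^{-1}(v)$ in step (b) are therefore uniform on the stated sets.

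For any $\nu$, a complete transcript together with an embedding arises from exactly one sequence of choices. The number of options in a step (b) is determined by $\tau$. Let $\kappa_\tau$ be the reciprocal of the product of these numbers. The number of options in a step (a) is $q^{\nu-e}-e'$, where, for a right query, $e=\dim Z$ and $e'$ counts the vectors of $W$ that pair with $Z$ as $w$ does. Both $e$ and $e'$ are determined by $\tau$. There are $k+l$ fresh queries, so on summing over embeddings we find that the process produces $\tau$ with probability $\omega_\nu(\tau)P_N(\pi_\tau)$, where
\[
\omega_\nu(\tau)=\kappa_\tau\prod_{\mathrm{fresh\ queries}}\frac{q^\nu}{q^{\nu-e}-e'} .
\]
This is nonincreasing in $\nu$, and both claims follow.
\end{proof}

\subsection{Probability for a Masked Module}\label{sec:mask}

Let $f$ be monic of degree $d$ and let $\rho\ge1$. A module $M$ is an {\em $(f,\rho)$-mask} if $fM=0$ and every nonzero polynomial of degree less than $d$ acts on $M$ with rank at least $\rho$.

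\begin{lem}\label{lem:mask}
Let $M$ be an $(f,\rho)$-mask, let $E$ be any module, and put $\delta=2q^{3T-\rho}$. Then for every pattern $\pi$ of cost at most $T$,
\[
P_{M\oplus E}(\pi)\ge(1-\delta)\bar P_E(\pi).
\]
\end{lem}
\begin{proof}
Assume $\delta<1$, as otherwise there is nothing to prove. Both distributions are obtained from the ones for $E=0$ by combining with an independent random pattern of $E$. So it suffices to treat $E=0$.

In that case the ideal relations are all the tuples of multiples of $f$ within the degree bounds. For each pair $i,j$, the first $\min(a_i+c_j+1,d)$ ideal scalars are uniform, and any later ones follow from the recurrence $f$. Fix a pattern $\pi$ with $\bar P_0(\pi)>0$, so that
\[
\bar P_0(\pi)=\prod_{i,j}q^{-\min(a_i+c_j+1,\,d)} .
\]

Draw the $k+l$ vectors $v_i\in M$ and $u_j\in M^*$ one at a time, in order of nonincreasing length. Call the vectors drawn so far {\em good} if
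\begin{enumerate}
\item[(i)] their scalars agree with $\pi$;
\item[(ii)] the vectors $x^tv_i$ with $0\le t\le\min(2a_i,d-1)$ are linearly independent, and so are the $x^tu_j$ with $0\le t\le\min(2c_j,d-1)$.
\end{enumerate}
A complete good tuple has pattern $\pi$. For if the coefficients of a relation are reduced modulo $f$, then (ii) shows that the remainders vanish.

Suppose the vectors so far are good and the next one is $v_i$. The case of $u_j$ is symmetric. Let $T'$ be the sum of the lengths drawn, including $a_i$. Condition (i) prescribes $\ip{x^tu_j}{v_i}$ for each earlier $u_j$ and each $t\le\min(a_i+c_j,d-1)$. Since $a_i\le c_j$, these linear conditions are independent by (ii). If there are $e$ of them, they hold with probability $q^{-e}$. Here $e\le\sum(2c_j+1)$, summed over the earlier left vectors.

Condition (ii) fails only if $rv_i=y$ for some nonzero polynomial $r$ of degree at most $\min(2a_i,d-1)$ and some $y$ in the span of the earlier right vectors listed in (ii). There are at most $q^{e'}$ pairs $(r,y)$, where $e'=\sum(2a_h+1)$ is summed over the right vectors drawn, including $v_i$. By the definition of a mask, each equation $rv_i=y$ has probability at most $q^{-\rho}$. As lengths are positive, $e+e'\le3T'$. So the tuple stays good with probability at least
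\[
q^{-e}-q^{e'-\rho}\ge q^{-e}\bigl(1-q^{3T'-\rho}\bigr).
\]
Each pair $i,j$ is dealt with at exactly one step, so the factors $q^{-e}$ multiply to $\bar P_0(\pi)$. The values of $T'$ are distinct integers not exceeding $T$, so the other factors multiply to at least $1-2q^{3T-\rho}$.
\end{proof}

\begin{cor}\label{cor:ideal}
Let $M$, $E$ and $\delta$ be as in lemma \ref{lem:mask}, and put $\omega(\tau)=\lim_\nu\omega_\nu(\tau)$. Then $\bar\mu_E(\tau)=\omega(\tau)\bar P_E(\pi_\tau)$ is a probability distribution on complete transcripts. If $\dim(M\oplus E)=n$, then $\mu_{M\oplus E}(\tau)\ge(1-\delta)\bar\mu_E(\tau)$ for every $\tau$.
\end{cor}
\begin{proof}
The direct sum $M^m$ of $m$ copies of $M$ is an $(f,m\rho)$-mask. For each shape, $P_{M^m\oplus E}$ and $\bar P_E$ are probability distributions on a finite set, so lemma \ref{lem:mask} forces the first to converge to the second as $m\to\infty$. Taking the limit in the finite sum of theorem \ref{thm:transcript}, part 1, gives $\sum_\tau\bar\mu_E(\tau)=1$. The inequality follows from part 2, from $\omega_n\ge\omega$, and from lemma \ref{lem:mask}.
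\end{proof}

\subsection{Comparison of Two Hidden Parts}\label{sec:hidden}

The weight $\omega(\tau)$ accounts for all of the algorithm's adaptivity, and it does not depend on the module. It remains to compare ideal patterns of one fixed shape.

\begin{lem}\label{lem:cover}
For a shape of cost at most $T$ there are sets $I$ of right indices and $J$ of left indices, with $|I|+|J|\le\lfloor T/d\rfloor$, that have the following properties. If $a_i\ge d$ then $i\in I$. If $c_j\ge d$ then $j\in J$. If $a_i+c_j\ge d$ then $i\in I$ or $j\in J$.
\end{lem}
\begin{proof}
For $1\le h\le d$, the sets $I_h=\{i:a_i\ge h\}$ and $J_h=\{j:c_j\ge d+1-h\}$ have the three properties. Moreover
\[
\sum_{h=1}^d(|I_h|+|J_h|)=\sum_i\min(a_i,d)+\sum_j\min(c_j,d)\le T,
\]
so some $h$ gives sets of the required size.
\end{proof}

\begin{thm}\label{thm:compare}
Let $f$ be monic of degree $d$, let $\pi$ be a pattern of cost at most $T$, and put $b=\lfloor T/d\rfloor$. Let $E$ and $E'$ be modules such that $fE$ is isomorphic to a submodule $G$ of $fE'$. Suppose that $G$ is a direct summand of $fE'$, or else that $\pi$ has no left lengths. Then
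\[
\bar P_{E'}(\pi)\ge[fE':G]^{-b}\,\bar P_E(\pi).
\]
\end{thm}
\begin{proof}
Take $I$ and $J$ from lemma \ref{lem:cover}. In definition \ref{def:ideal}, let $\bar\xi_i=f\xi_i$ and let $\bar\eta_j$ be the restriction of $\eta_j$ to $fE$. These are independent and uniform in $fE$ and $(fE)^*$. By the {\em reduced data} we mean the set of all polynomial relations among the $\bar\xi_i$ with $i\in I$, the same set for the $\bar\eta_j$ with $j\in J$, and the sequences $(\ip{\bar\eta_j}{x^t\bar\xi_i})_{t\ge0}$ for the pairs with $i\in I$ or $j\in J$.

We claim that the ideal pattern can be sampled from the reduced data by a rule that does not involve $E$. A right relation has the form $(fr_i)$ with $\deg r_i\le a_i-d$ and $\sum r_i\bar\xi_i=0$. The degree bound forces $r_i=0$ for $i\notin I$. Left relations are similar, since $\sum fr_j\eta_j=0$ if and only if $\sum r_j\bar\eta_j=0$. Given the $\xi_i$ and $\eta_j$, the lists of scalars for different pairs are independent. The list for $i,j$ is uniform among the solutions $(y_0,\ldots,y_{a_i+c_j})$ of
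\[
\sum_{h=0}^df_hy_{t+h}=\ip{\bar\eta_j}{x^t\bar\xi_i},\qquad 0\le t\le a_i+c_j-d .
\]
This system is empty unless $i\in I$ or $j\in J$. The claim is proved.

It is therefore enough to find an event of probability at least $[fE':G]^{-b}$, conditional on which the reduced data for $E'$ are distributed as those for $E$. If there are no left lengths, take the event that $\bar\xi_i\in G$ for all $i\in I$. These vectors are then independent and uniform in $G\cong fE$.

If $fE'=G\oplus C$, take the event that the $\bar\xi_i$ with $i\in I$ have zero component in $C$ and the $\bar\eta_j$ with $j\in J$ have zero component in $C^*$. It has probability $|C|^{-|I|-|J|}$. On this event $C$ contributes nothing to the reduced data, and the components in $G$ and $G^*$ are still independent and uniform.
\end{proof}

\section{Probability Bounds: Arbitrary Algorithm}\label{sec:bounds}

We now build one similarity class for each divisor $g$ of a polynomial $H$. The class with the largest minimal polynomial will pass for the class that lacks the factor $g$ with probability at least about $|g|^{-b}$.

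\begin{thm}\label{thm:lower}
Let $H$ be monic and $d=D-\deg H$. Suppose that $d\ge3$ and that the irreducible factors of $H$ have degree at most $d-2$. Let $\lambda\ge1$ be an integer with $n\ge6T+D+2\lambda$, and put $b=\lfloor T/d\rfloor$. Then
\[
1-R_q(n,D,T)\ \ge\ \bigl(1-2q^{-\lambda}\bigr)\Bigl(1-\frac1{\zeta_H(b)}\Bigr).
\]
If $H$ is squarefree, the same lower bound holds for $1-S_q(n,D,T)$.
\end{thm}
\begin{proof}
Choose an irreducible $p_0$ of degree $d-1$. It does not divide $xH$. Put $f=xp_0$, $\rho=3T+\lambda$, $\delta=2q^{-\lambda}$ and $m=\lceil\rho/(d-1)\rceil$. For each $g\mid H$ define
\[
E_g=\F[x]/(xH/g),\qquad M_g=(\F[x]/(p_0))^m\oplus(\F[x]/(x))^{s_g},\qquad N_g=M_g\oplus E_g,
\]
with $s_g$ chosen to make $\dim N_g=n$. Then
\[
s_g\ge(2\rho+D)-(\rho+d-2)-(\deg H+1)>\rho .
\]
A nonzero polynomial of degree less than $d$ is prime to $p_0$ or to $x$, so it acts invertibly on one of the two parts of $M_g$. Hence $M_g$ is an $(f,\rho)$-mask. The minimal polynomial of $N_g$ is $fH/g$, which has degree at most $D$.

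We have $fE_g\cong\F[x]/(H/g)$. This is isomorphic to the submodule of multiples of $g$ in $fE_1\cong\F[x]/(H)$. That submodule has index $|g|$, and it is a direct summand if $H$ is squarefree.

Fix a deterministic algorithm, which is required to be one-sided unless $H$ is squarefree. Write $\mu_g$ for $\mu_{N_g}$ and $\bar\mu_g$ for $\bar\mu_{E_g}$. Theorem \ref{thm:compare} gives $\bar\mu_1\ge|g|^{-b}\bar\mu_g$ on every transcript. By corollary \ref{cor:ideal}, $\mu_g-(1-\delta)\bar\mu_g$ is a nonnegative measure of total mass $\delta$. So, if $\Omega_g$ is the event that the output is $fH/g$,
\[
\mu_1(\Omega_g)\ge(1-\delta)\bar\mu_1(\Omega_g)\ge|g|^{-b}(1-\delta)\bar\mu_g(\Omega_g)\ge|g|^{-b}\bigl(\mu_g(\Omega_g)-\delta\bigr).
\]
By averaging over the random choices, the inequality between the two ends holds for randomized algorithms too.

Suppose an algorithm succeeds with probability at least $\sigma$ on every allowed matrix. Then $\mu_g(\Omega_g)\ge\sigma$ for every $g$. The events $\Omega_g$ with $g\ne1$ are disjoint, and each is a failure on type $N_1$. Therefore
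\[
1-\sigma\ge\sum_{g\mid H,\ g\ne1}\mu_1(\Omega_g)\ge(\zeta_H(b)-1)(\sigma-\delta).
\]
This rearranges to $(1-\sigma)\zeta_H(b)\ge(1-\delta)(\zeta_H(b)-1)$.
\end{proof}

\subsection{Algorithms Attaining the Bounds}

On one side the matching algorithm is well known. The product below goes back to \citet{W86}; see also \citet{NP08}.

\begin{lem}\label{lem:oneside}
With $bD$ right products one can find $\minpoly(A)$ with probability at least $\prod_{p\mid\minpoly(A)}(1-|p|^{-b})$. In particular $R_q(n,D,bD)\ge1-q^{1-b}$.
\end{lem}
\begin{proof}
For each of $b$ uniformly random vectors $v$, compute $v,Av,\ldots,A^Dv$. The first dependence among them gives the minimal polynomial of $v$. Return the least common multiple of these. For $p\mid\minpoly(A)$, the vectors that lack the full power of $p$ form a subspace of index at least $|p|$. Membership in it depends only on the $p$-primary component, and these components are independent for different $p$.
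\end{proof}

For two-sided algorithms the restriction to squarefree $H$ in theorem \ref{thm:lower} cannot be dropped. Suppose that a left and a right vector both have minimal polynomial $p$. In the module $\F[x]/(p)$ their scalar sequence is never zero, while in $\F[x]/(p^2)$ it is always zero. A zero sequence is thus evidence that a factor $p$ was missed. It is weak evidence, since it also occurs in $(\F[x]/(p))^2$, and so it must be acted on with the right probability.

\medskip\noindent{\bf Two-sided algorithm} ($b\ge2$). Choose a row vector $u$ and a matrix $V\in\F^{n\times(b-1)}$ uniformly at random. Compute $uA^t$ and $A^tV$ for $t\le D$, using $bD$ products. These give $uA^tV$ for $t\le2D$, and so determine the minimal polynomials of the three sequences $(A^tV)$, $(uA^t)$ and $(uA^tV)$. For each irreducible $p$ of degree at most $D$, let $\alpha$, $\beta$, $\gamma$ be its respective multiplicities in them. Give $p$ the exponent $\max(\alpha,\beta)$ in the output. Then, independently for each $p$, raise this exponent by one with probability
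\[
\frac1{|p|^b+1}\ \mbox{ if }\alpha=\beta=0,\qquad
\frac{|p|^{b-1}}{|p|^b+1}\ \mbox{ if }\alpha=\beta>\gamma,\qquad
0\ \mbox{ otherwise.}
\]

\begin{thm}\label{thm:twoside}
Let $b\ge2$ and $(q,b)\ne(2,2)$. On every matrix with $\deg\minpoly(A)\le D$, the two-sided algorithm succeeds with probability at least
\[
\prod_{\deg p\le D}\frac1{1+|p|^{-b}}\ \ge\ \frac{\zeta(2b)}{\zeta(b)}=\frac{1-q^{1-b}}{1-q^{1-2b}} .
\]
\end{thm}
\begin{proof}
The numbers $\alpha,\beta,\gamma$ depend only on the $p$-primary components of $u$ and $V$, so the outcomes for different $p$ are independent. Fix $p$ and put $Q=|p|$, $k=b-1$ and $\varepsilon=1/(Q^b+1)$. The two nonzero raising probabilities are $\varepsilon$ and $\varepsilon Q^k$, and $1-\varepsilon=\varepsilon Q^b$. We show that the exponent of $p$ is wrong with probability at most $\varepsilon$. Let $e$ be the correct exponent. If $e=0$ the claim is immediate, so let $e\ge1$.

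Write the $p$-primary component as $\bigoplus_i\F[x]/(p^{e_i})$. Identify it with its dual by letting $\ip uv$ be the coefficient of $x^{-1}$ in the expansion of $\sum_iu_iv_i/p^{e_i}$ in powers of $1/x$. The minimal polynomial of the sequence $\ip{u}{x^tv}$ is then the denominator of this fraction in lowest terms. Let $s\ge1$ be the number of $e_i$ equal to $e$. Reducing those coordinates modulo $p$ gives uniformly random $\bar u\in\F_Q^{1\times s}$ and $\bar V\in\F_Q^{s\times k}$. The conditions $\alpha=e$, $\beta=e$ and $\gamma=e$ are equivalent to $\bar V\ne0$, $\bar u\ne0$ and $\bar u\bar V\ne0$, respectively.

{\em Exponent too large.} This requires $\alpha=\beta=e>\gamma$ and a raise. Its probability is
\begin{equation}\label{eq:over}
\varepsilon Q^k(1-Q^{-s})(Q^{-k}-Q^{-sk})=\varepsilon(1-Q^{-s})(1-Q^{-(s-1)k}).
\end{equation}

{\em Exponent too small.} This requires $\bar u=0$ and $\bar V=0$, an event of probability $Q^{-sb}$. We claim that, conditional on this event, the output exponent is still correct with probability at least $\varepsilon$. If $e=1$, then $\alpha=\beta=0$ and the claim holds.

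Let $e\ge2$, and let $r\ge0$ be the number of $e_i$ equal to $e-1$. Dividing the $s$ top coordinates by $p$ and reducing modulo $p$ gives $u'\in\F_Q^{1\times s}$ and $V'\in\F_Q^{s\times k}$. Reducing the $r$ coordinates with $e_i=e-1$ gives $u''\in\F_Q^{1\times r}$ and $V''\in\F_Q^{r\times k}$. All four are independent and uniform. Now $\alpha=e-1$ if and only if $(V',V'')\ne0$, and $\beta=e-1$ if and only if $(u',u'')\ne0$. The top coordinates contribute fractions with denominator dividing $p^{e-2}$, so $\gamma<e-1$ if and only if $u''V''=0$. Separating the cases $u''\ne0$ and $u''=0$, we see that $\alpha=\beta=e-1>\gamma$ has conditional probability
\[
B_s=(1-Q^{-r})(Q^{-k}-Q^{-(s+r)k})+Q^{-r}(1-Q^{-s})(1-Q^{-(s+r)k}).
\]
This is nondecreasing in $s$, and expansion gives
\[
Q^kB_1=1+Q^{-r}\Bigl((Q-1)Q^{k-1}-1-Q^{-r(k-1)}+Q^{-rk-1}\Bigr).
\]
Since $(q,b)\ne(2,2)$, we have $(Q-1)Q^{k-1}\ge2$, and hence $Q^kB_s\ge1$. So a raise from $e-1$ to $e$ has conditional probability $\varepsilon Q^kB_s\ge\varepsilon$, as claimed.

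The exponent is therefore too small with probability at most $Q^{-sb}(1-\varepsilon)=\varepsilon Q^{-(s-1)b}$. For $s=1$ this is $\varepsilon$, and (\ref{eq:over}) vanishes. For $s\ge2$ we have $(s-1)b\ge s$, so the two kinds of error total at most $\varepsilon Q^{-s}+\varepsilon(1-Q^{-s})=\varepsilon$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix $q$ and an integer $b\ge1$. Let $D\to\infty$, with $T$ and $n$ varying so that $T\ge bD$, $(b+1)D-T\to\infty$ and $n\ge8T$. Then
\[
\lim R_q(n,D,T)=1-q^{1-b}
\qquad\mbox{and}\qquad
\limsup S_q(n,D,T)\le\frac{1-q^{1-b}}{1-q^{1-2b}} .
\]
If $(q,b)\ne(2,2)$, then $S_q(n,D,T)$ converges to this upper bound.
\end{thm}
\begin{proof}
Fix a monic $H$. For large $D$ we have $\lfloor T/(D-\deg H)\rfloor=b$, and theorem \ref{thm:lower} applies with $\lambda=\lfloor T/2\rfloor$. Hence $\limsup R_q\le1/\zeta_H(b)$, and the same holds for $S_q$ if $H$ is squarefree. Any finite set of monic polynomials has a common multiple $H$, which can be taken squarefree if they all are. So the suprema of $\zeta_H(b)$ in the two cases are the two sums in (\ref{eq:zeta}). This proves the upper bounds, which are 0 when $b=1$. For $b\ge2$ the lower bounds are lemma \ref{lem:oneside} and theorem \ref{thm:twoside}.
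\end{proof}

\subsection{Simplified Bounds}

Theorem \ref{thm:lower} is not asymptotic, and the choice $H=x$ already gives a bound that is uniform in all the parameters.

\begin{cor}\label{cor:all}
Let $4\le D\le n$ and $0<\epsilon\le1/8$. The least $T$ with $S_q(n,D,T)\ge1-\epsilon$ satisfies
\[
\min\Bigl(\frac{n-D-3}6,\ (D-1)\Bigl\lceil\log_q\frac1{4\epsilon}\Bigr\rceil\Bigr)\le T\le\min\Bigl(n,\ D+D\Bigl\lceil\log_q\frac1\epsilon\Bigr\rceil\Bigr).
\]
Moreover $T=\Theta(\min(n,D\lceil\log_q(1/\epsilon)\rceil))$, with absolute constants.
\end{cor}
\begin{proof}
The upper bound comes from reading the whole matrix or from lemma \ref{lem:oneside}. If $T<(n-D-3)/6$, apply theorem \ref{thm:lower} with $H=x$ and $\lambda=2$. With $b=\lfloor T/(D-1)\rfloor$ it gives $\epsilon\ge1/(2(q^b+1))\ge q^{-b}/4$, which is the lower bound.

For the last statement with $n\ge12$, use the lower bound with $\min(D,\lfloor n/2\rfloor)$ in place of $D$, and note that $\log(1/(4\epsilon))\ge\frac13\log(1/\epsilon)$. For $n<12$ it suffices that one product is needed to tell $0$ from $I$.
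\end{proof}

Only two similarity classes are used here, with minimal polynomials $f$ and $xf$. The lower bound therefore applies even to testing whether $f(A)=0$ for a given $f$.

The next corollary shows that the logarithmic loss in Wiedemann's unblocked analysis is forced on every algorithm with too few products for a second Krylov sequence.

\begin{cor}\label{cor:log}
Fix $q$, and let $D\to\infty$ with $D\le T\le3D/2$ and $n\ge8T$. Then $R_q(n,D,T)$ and $S_q(n,D,T)$ are both $\Theta(1/\log D)$.
\end{cor}
\begin{proof}
By proposition 3 of \citet{W86}, $\prod_{p\mid g}(1-1/|p|)=\Omega(1/\log D)$ for monic $g$ of degree at most $D$. With lemma \ref{lem:oneside} this gives the lower bound. For the upper bound, let $H$ be the product of the irreducibles of degree at most $L=\lfloor\log_q(D/10)\rfloor$. Then $\deg H\le2q^L\le D/5$, so for large $D$ theorem \ref{thm:lower} applies with $b=1$ and $\lambda=\lfloor T/2\rfloor$. Every squarefree polynomial of degree at most $L$ divides $H$, so $\zeta_H(1)\ge L/2$. Thus $S_q\le2/L+2q^{-\lambda}$.
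\end{proof}

\subsection{Example Values and Comparison with Earlier Work}\label{sec:compare}

Table \ref{tab:limits} sets the limits of theorem \ref{thm:main} beside the limit of the formula of \citet{HJS16}. As $q^{1-b}$ tends to zero, the failure probability of the $b\times b$ projection is asymptotically twice the optimum. The further gain from left products is of order $q^{1-2b}$.

\begin{table}[ht]
\centering
\caption{Limiting worst case probability of success with $bD$ products, $n\ge8bD$}\label{tab:limits}
\smallskip
\begin{tabular}{|c|c||c|c|c|}
\hline
$q$ & $b$ & $b\times b$ projection & best one-sided & best two-sided\\
 & & $1/\zeta(b)^2$ & $1/\zeta(b)$ & $\zeta(2b)/\zeta(b)$\\
\hline
2 & 3 & 0.5625 & 0.7500 & 0.7742\\
2 & 4 & 0.7656 & 0.8750 & 0.8819\\
3 & 2 & 0.4444 & 0.6667 & 0.6923\\
7 & 2 & 0.7347 & 0.8571 & 0.8596\\
\hline
\end{tabular}
\end{table}

Those authors observe that block size 22 keeps the failure probability below $10^{-6}$ over every field. By lemma \ref{lem:oneside}, $21D$ products are enough for this. Now take $q=2$, $D\ge5$ and $n\ge127D$, and apply theorem \ref{thm:lower} with $H=x(x+1)$ and $\lambda=3$. Every algorithm with fewer than $21(D-2)$ products fails on some matrix with probability at least $\frac34(1-(1+2^{-20})^{-2})>1.4\cdot10^{-6}$. So for large $D$ in this range, the factor 22 can be lowered to 21 and no further.

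The exact formulas and sharp bounds of \citet{BGL03} for random Krylov spaces, and of \citet{HJS18} for several leading invariant factors, likewise concern fixed methods with uniformly random vectors. The closest bound we know against all algorithms over $\F_q$ is that of \citet{CHL21}, who show that testing singularity with bounded error takes $\Omega(n)$ products, even on a quantum computer. Padding with an identity block turns this into $\Omega(D)$ for our problem. For classical algorithms, corollary \ref{cor:all} supplies the missing dependence on $\epsilon$, and theorem \ref{thm:main} gives the limiting probability itself.

Over the reals, the simulation of \citet{CDLLN24} replaces $T$ adaptive products by a block Krylov computation with on the order of $T^2$ vectors. It underlies the lower bounds of \citet{BN23} and the two-sided bound of \citet{DEM26}. A related argument over the complex numbers is given by \citet{CEMMU26}. A simulation that enlarges the number of long Krylov sequences would not serve here, because that number is what determines the probability. The chains of lemma \ref{lem:chains} have total length at most $T$.

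\section{Conclusion}\label{sec:conclusion}

We have bounded the probability with which any blackbox algorithm can find a minimal polynomial of degree at most $D$ (theorem \ref{thm:lower}). For fixed $q$ and $b$ and for $n\ge8T$, the bound is asymptotically attained on one side, and also on two sides unless $q=b=2$ (theorem \ref{thm:main}). In that range the random projection of Wiedemann's method fails at most twice as often, in the limit, as the best one-sided algorithm.

Several cases are not settled. For $q=b=2$ we know only that the two-sided optimum is asymptotically between $1/2$ and $4/7$. For $T<n<8T$ we have the order of the number of products but not the exact probability, and we have not examined the transition when $T$ is within a constant below a multiple of $D$. Only products were counted, so the algorithms here store whole Krylov sequences, and we make no claim about their arithmetic cost. It would also be of interest to find the corresponding optimum for the first several invariant factors.

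\end{document}
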